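\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

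\title{Learning Almost Every Halfspace with Massart and Tsybakov Noise\\
under an Arbitrary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known efficient algorithms that learn halfspaces to optimal error under Massart
or Tsybakov noise need a structured distribution on the examples. Without
structure, the problem is hard in the worst case.
\emph{We show that no structure is needed for almost every target.}
Let the examples follow an arbitrary unknown distribution on $\R^d$, and let the
target halfspace be uniformly random. An adversary who knows the target up to a
random perturbation of angle about $\sigma$ chooses arbitrary flipping
probabilities $\eta(x)\le 1/2$. We give an algorithm that returns a halfspace of
error $\opt+\eps$ in time $\exp((\log(d/\eps)/\sigma)^{O(1)})$. This is
quasi-polynomial whenever $\sigma\ge 1/\mathrm{polylog}(d/\eps)$, and in
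particular when the noise function is fixed in advance. Earlier techniques need
time exponential in a power of $1/\eps$. We also prove that statistical query
algorithms require quasi-polynomial complexity in this model.

\emph{The main technical contribution is a method for estimating the moments of
the unknown noise function before the target has been learned.} We split any
sample into pieces on which low-degree statistics vary analytically across the
true decision boundary. These statistics are measured away from the boundary,
where the true labels can be certified, and then extrapolated to it.
\end{abstract}

\section{Introduction}

This paper gives a quasi-polynomial time algorithm that learns a random
halfspace to optimal error in the presence of Massart or Tsybakov noise, with no
assumption on the distribution of the examples. We first explain why
distributional assumptions have been central to this problem.

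\subsection{Background}

A (homogeneous) halfspace is a function $h_w(x)=\sgn(\dotp{w}{x})$ on $\R^d$,
where $\sgn(0)=1$. We consider label noise whose rate may vary from one example
to another.

\begin{definition}[Massart and Tsybakov Noise]\label{def:noise}
Let $f=h_{w^*}$ be an unknown halfspace and $\eta:\R^d\to[0,1/2]$ an unknown
function. A labeled example is produced by drawing $x\sim\D_x$ and setting
$y=-f(x)$ with probability $\eta(x)$, and $y=f(x)$ otherwise. We write
$\err(h)=\pr[h(x)\ne y]$ and $\opt=\err(f)$. The noise is \emph{Massart}
\cite{MN06} if $\eta$ is bounded away from $1/2$. For $\alpha\in(0,1)$ and
$A\ge1$, it is \emph{$(\alpha,A)$-Tsybakov} \cite{Tsy04} if
$\pr[\eta(x)\ge 1/2-t]\le At^{\alpha/(1-\alpha)}$ for all $t\in(0,1/2]$.
\end{definition}

If $\eta$ is a constant below $1/2$, halfspaces are learnable in polynomial time
for every $\D_x$ \cite{BFKV96}. A varying noise rate changes the situation.
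Under Massart noise one can efficiently reach error $\sup_x\eta(x)+\eps$ for
every $\D_x$ \cite{DGT19,CKMY20}, but this can be far above $\opt$. Reaching
$\opt+\eps$ is hard, both for statistical query (SQ) algorithms \cite{DK22,NT22}
and under lattice assumptions \cite{DKMR22}.

Work on optimal error has therefore concentrated on structured marginals.
Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ20} obtained a
polynomial-time learner for Tsybakov noise when $\D_x$ is \emph{well-behaved}.
This requires sub-exponential tails, and that every three-dimensional projection
have a density that is bounded above, and bounded below near the origin. These
conditions exclude all discrete distributions and all heavy-tailed ones. They
are also lost when one appends a constant coordinate to the examples. It is
natural to ask how much of this structure is needed.

\subsection{Our Contributions}

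In the hard instances of \cite{DK22,NT22,DKMR22}, the marginal and the target
are built from a common secret. We show that once the target is drawn
independently of the marginal, every marginal becomes tractable, even against a
noise adversary with an accurate estimate of the target.

\begin{definition}[Random-Target Model]\label{def:model}
Let $\sigma\in(0,1]$. An instance of Definition~\ref{def:noise} is generated as
follows.
\begin{enumerate}
\item An adversary chooses any distribution $\D_x$ on $\R^d\setminus\{0\}$.
\item A vector $w_0\sim N(0,I_d)$ is shown to the adversary, who then chooses
any function $\eta:\R^d\to[0,1/2]$.
\item The target is $w^*=\sqrt{1-\sigma^2}\,w_0+\sigma g$, for an independent
$g\sim N(0,I_d)$.
\end{enumerate}
The learner knows $\sigma$, and knows none of $\D_x$, $\eta$, $w_0$ and $g$.
\end{definition}

The direction of $w^*$ is uniform, and the adversary knows it up to an angle of
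about $\sigma$. When $\sigma=1$, we are simply fixing an arbitrary pair
$(\D_x,\eta)$ and averaging over the target.

\begin{theorem}[Learning under Every Distribution]\label{thm:main}
Let $\eps\in(0,1/3)$. In the model of Definition~\ref{def:model}, there is an
algorithm that draws $n=\exp\big((\log(d/\eps)/\sigma)^{O(1)}\big)$ examples,
runs in time $\poly(n)$, and returns a vector $\widehat w$ such that
$\err(h_{\widehat w})\le\opt+\eps$ with probability at least $1-\eps$.
\end{theorem}

The probability is over the target, the examples and the algorithm's coins. The
accuracy may be much finer than the adversary's uncertainty. For instance, the
running time is quasi-polynomial for $\sigma=\log^{-10}d$ and $\eps=d^{-10}$.
The theorem requires only $\eta\le1/2$. Under the Tsybakov condition it also
identifies the target, which is the guarantee studied in \cite{DKKTZ20}.

\begin{corollary}[Tsybakov Noise]\label{cor:tsy}
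If the noise in Definition~\ref{def:model} is $(\alpha,A)$-Tsybakov, then in
time $\exp\big((\log(dA/\eps)/(\alpha\sigma))^{O(1)}\big)$ one can find
$\widehat w$ such that $\pr_{x\sim\D_x}[h_{\widehat w}(x)\ne f(x)]\le\eps$ with
probability at least $1-\eps$.
\end{corollary}

Since $\D_x$ is arbitrary, both results remain valid after any feature map. They
therefore cover halfspaces with a Gaussian threshold, and targets drawn from any
centered Gaussian of known covariance. They also cover degree-$p$ polynomial
threshold functions with independent centered Gaussian coefficients, with
$p\log(d+1)$ in place of $\log d$.

For SQ algorithms, the complexity in Theorem~\ref{thm:main} cannot be made
polynomial.

\begin{theorem}[SQ Lower Bound]\label{thm:lb}
Let $\eps=1/d$ and $\sigma=1/\log d$. There is an adversary in dimension $d+1$
against which every SQ algorithm that achieves error $\opt+\eps$ with
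probability $4/5$ either makes $d^{\Omega(\log d/\log\log d)}$ queries or uses
tolerance $d^{-\Omega(\log d/\log\log d)}$.
\end{theorem}

\begin{remark}[Scope]
Our guarantee is an average over targets, whereas that of \cite{DKKTZ20} holds
for every target. The hardness results above show that some relaxation is needed
when $\D_x$ is arbitrary. We do not know whether a quasi-polynomial bound holds
for $\sigma=0$, where the adversary sees $w^*$ exactly. The exponent $O(1)$ in
Theorem~\ref{thm:main} is large (below $300$), and we have not tried to optimize
it.
\end{remark}

\subsection{Overview of Techniques}

Put $\zeta=1-2\eta$, so that $\E[y\mid x]=\zeta f$ and
$\err(h)-\opt=\E[\zeta\1\{h\ne f\}]$. If $\zeta$ were known, learning would be
easy. The vector $\frac12(\E[yx]-\E[\zeta h_vx])$ is exactly the noiseless
perceptron update for $v$ under the weighting $\zeta$. We cannot hope to learn
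$\zeta$, but for a random target it suffices to know its moments of
polylogarithmic degree. These moments are $\E[\zeta\phi]=\E[yf\phi]$, so
estimating them appears to require knowledge of $f$. Most of our work goes into
removing this circularity.

\paragraph{Smoothness across a random boundary.}
The warm start of \cite{DKKTZ20} places a band at random so that the noise
cannot be concentrated on it. We use the randomness of the target in a similar
way, and it also takes the place of the density assumptions. Any sample can be
split into quasi-polynomially many pieces, each of which is either tiny in
diameter or contains very few close pairs. On a piece of the second kind, let
$m(x)$ be the suitably scaled margin $\dotp{w^*}{x}$. We show that the
distribution of $m$, weighted by $\zeta Q$, is essentially band-limited. This
holds for all low-degree polynomials $Q$ at once, including those that the
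algorithm chooses after seeing the labels.

\paragraph{From signs to margins.}
The certificates of \cite{DKTZ20,DKKTZ20} rest on the fact that $y$ correlates
non-negatively with $f$ under every non-negative reweighting. Polynomial
reweightings let us certify that a positive polynomial $P$ is small on most of
the negative side. By smoothness, such a $P$ stays small for a certain distance
into the positive side. A Chebyshev polynomial in $m$ becomes large after a
comparable distance. By varying the degree, we locate the level sets of $m$ up
to a polylogarithmic factor. We then fit a linear function $u$ such that $u/m$
is bounded above and below outside a thin band around the boundary.

\paragraph{Extrapolating to the boundary.}
The band still has inverse-polylogarithmic mass, which is far too much to
ignore. We suppress it with the weight $W_a=(\ii u/(a+\ii u))^q$. Then
$\E[\zeta\phi W_a]$ is observable whenever $a$ exceeds the width of the band by
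a constant factor. We prove that this quantity is extremely close to a
low-degree polynomial in $a$ whose value at $0$ is $\E[\zeta\phi]$. Polynomial
extrapolation recovers the moment to quasi-polynomial accuracy.

\subsection{Related Work}

The first algorithms for halfspaces with Tsybakov noise are the quasi-polynomial
one of \cite{DKTZ20} and the polynomial one of \cite{DKKTZ20}. Label-efficient
versions appear in \cite{ZL21,LZ23}. All of them assume well-behaved marginals.
For Gaussian marginals, \cite{DKKTZ22} treats general halfspaces and noise rates
equal to $1/2$, and proves quasi-polynomial SQ lower bounds. Theorem~\ref{thm:lb}
adapts the moment-matching argument used there. More recent algorithms for
testable learning \cite{DIKL26} and for robust learning of multi-index models
\cite{DKM26} assume Gaussian and log-concave marginals, respectively.

For a random target and an arbitrary marginal, the normalized margin of each
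example is Gaussian. Hence $L_1$ regression \cite{KKMS08} reaches $\opt+\eps$ in
time $d^{\poly(1/\eps)}$, and we know of no earlier quasi-polynomial bound.
Learning with a random target goes back at least to \cite{BFKL93}. Smoothed
agnostic learning \cite{CKKMS24} is a different relaxation. It allows arbitrary
labels, but competes with a perturbed classifier, whose error can exceed $\opt$
by an amount proportional to the perturbation.

Several of our ingredients have precedents. Splitting data into dense clusters
and pseudo-random parts comes from data-dependent hashing \cite{AR15}.
Second-moment calculations for random projections go back to \cite{DF84,HL93}.
One-sided polynomials are standard in reliable learning \cite{KT14}. Cancelling
the bias of a smoothed sign function is the idea behind Horowitz's estimator
\cite{Hor92}. We also use reconstruction from Chow parameters \cite{DDFS14},
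randomized rounding from replicable learning \cite{ILPS22}, and an
improper-to-proper conversion in the style of \cite{CKMY20}.

\subsection{Structure of This Paper}

Section~\ref{sec:prelims} fixes notation and standard tools.
Section~\ref{sec:decomp} decomposes the sample, and Section~\ref{sec:piece}
gives the learner for one piece. Section~\ref{sec:main} deduces
Theorem~\ref{thm:main} and Corollary~\ref{cor:tsy}. Section~\ref{sec:lb} proves
the lower bound.

\section{Preliminaries}\label{sec:prelims}

Let $L=\lceil C_0\log(d/\eps)/\sigma\rceil$, where $C_0$ is a sufficiently large
absolute constant. In particular $\sigma L\ge C_0$ and $d+1\le e^{L/100}$.
Constants hidden in $O(\cdot)$ do not depend on $C_0$. In
Sections~\ref{sec:decomp}--\ref{sec:main} we use the parameters
\begin{gather*}
k=L^5,\quad q=L^7,\quad \kappa=L^{-11},\quad \lambda=L^{27},\quad
\gamma=4L^{-56},\quad J=L^{74},\\
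K=L^{280},\quad \tau=e^{-20KL^2},\quad n=\lceil\tau^{-L-4}\rceil .
\end{gather*}

Let $X$ be the list of $n$ examples. Each is rescaled to unit length and keeps
its label $y$ and its value $\zeta\in[0,1]$. For a sublist $S$, we write $\E_S$
and $\pr_S$ for uniform averages over $S$, and $\|Q\|_2^2=\E_S[Q^2]$. The space
$\cP_j$ consists of the restrictions to $S$ of real polynomials of degree at
most $j$. Its dimension is at most $e^{jL}$. We write $\ii=\sqrt{-1}$ and
$z_+=\max(z,0)$. As usual, we disregard finite-precision arithmetic and treat
linear programming as a polynomial-time operation.

\begin{fact}[Polynomials]\label{fact:poly}
Let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$.
\begin{enumerate}
\item[(a)] We have $\mathsf C_j(1+2z)\ge\frac12e^{j\sqrt z}$ for $z\in[0,1]$. A
polynomial of degree $\ell$ with modulus at most $1$ on an interval $I$ has
modulus at most $\exp(2\ell\sqrt{s/|I|})$ at real points within distance $s$ of
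$I$.
\item[(b)] \emph{(See \cite{DGJSV10}.)} For $s,\delta\in(0,1/2)$ there is a
polynomial of degree $O(\log(1/\delta)/s)$ that maps $[-1,1]$ into $[0,1]$, is
at least $1/2$ on $[-1,-s]$, and is at most $\delta$ on $[s,1]$.
\item[(c)] Let $\mu$ be a complex measure on $\{c\in\mathbb C:|c|\le\Omega\}$
with total variation $\|\mu\|$. For $|z|\le\ell/(e^2\Omega)$, the function
$\int e^{cz}\,d\mu(c)$ is within $\|\mu\|e^{-\ell}$ of its Taylor polynomial of
degree $\ell$.
\end{enumerate}
\end{fact}

Part (a) follows from $\mathsf C_j(1+2z)=\cosh(2j\operatorname{arcsinh}\sqrt z)$
and the extremal growth property of $\mathsf C_j$. Part (c) follows from
$p!\ge(p/e)^p$.

\begin{fact}[Online Gradient Descent, see \cite{Haz16}]\label{fact:ogd}
Run $M$ steps of projected gradient descent on a Euclidean ball of radius $W$,
with arbitrary update vectors $g_t$ of norm at most $G$. With suitable step
sizes, the iterates satisfy $\frac1M\sum_t\dotp{g_t}{v_t-v}\le3GW/\sqrt M$ for
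every $v$ in the ball.
\end{fact}

The next two lemmas are routine, and are proved in Appendix~\ref{app}.

\begin{lemma}[Dominating Point]\label{lem:dom}
Let $\cK$ be a nonempty polytope of functions $S\to[a,b]$, where $0<2a\le b$.
With $\poly(b/a)$ linear optimizations over $\cK$, one can deterministically
find $P\in\cK$ such that $\E_S[P'/P]\le2$ for every $P'\in\cK$.
\end{lemma}

\begin{lemma}[Approximate Perceptron]\label{lem:perc}
Let $z:S\to[0,2]$ and $\xi\in(0,1)$. Suppose that for every $v$ we can compute a
vector $G(v)$ within distance $\xi$ of $\E_S[zf\1\{h_v\ne f\}x]$. Then
$\lceil\xi^{-2}\rceil$ evaluations of $G$ produce a list of vectors, one of
which satisfies
$\E_S[z\,|\dotp{w^*}{x}|\,\1\{h_v\ne f\}]\le11\xi\|w^*\|$.
\end{lemma}

\section{Decomposing an Arbitrary Sample}\label{sec:decomp}

In this section we split the sample into pieces on which the target is either
nearly constant or has the regularity that our learner needs.

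\begin{algo}[Decomposition]\label{alg:decomp}
Let $r_i=2^{1-i}$ and $I=\lfloor L/2\rfloor$. While at least $e^{-L}n$ points of
$X$ remain:
\begin{enumerate}
\item Find the largest $i\in\{0,\dots,I\}$ such that some closed ball of radius
$r_i$, centered at a remaining point, contains at least $e^{-L}\tau^in$
remaining points.
\item Remove the remaining points in this ball and call them a \emph{piece} $S$,
with center $x_S$ and radius $r=r_i$.
\end{enumerate}
\end{algo}

The value $i=0$ always qualifies, and every piece has $|S|\ge\tau^{-3}$. We call
a piece \emph{scattered} if $i<I$. By maximality of $i$, independent uniform
points $x,x'$ of a scattered piece satisfy
\begin{equation}\label{eq:scatter}
\pr[\|x-x'\|\le r/2]\le\tau .
\end{equation}
The pieces depend only on the unlabeled points, which we fix from now on. Given
these points, $w^*$ is standard Gaussian. On a piece we define the
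\emph{margin}
\[ m(x)=\dotp{w^*}{x}/r . \]

\begin{definition}[Regular Piece]\label{def:reg}
A function $F:S\to[-2,2]$ is \emph{band-limited} if, for all $1\le j\le K$ and
all $Q\in\cP_j$,
\[
\int_{L^2\sqrt j\le|\omega|\le e^{L^2}}
\big|\E_S[FQe^{\ii\omega m}]\big|\,d\omega\le e^{-jL^2}\|Q\|_2 .
\]
A piece is \emph{regular} if it is scattered and the following hold.
\begin{itemize}
\item[(R1)] $\|w^*\|\le e^{L/100}$ and $\E_S|\dotp{w^*}{x}|^{-1/2}\le e^{L/100}$.
In particular, $0<|m|\le e^{L/2}$ on $S$.
\item[(R2)] $\pr_S[|m|\ge s]\le e^{-s^2/32}$ for every $s\ge2L$.
\item[(R3)] The function $\zeta$ is band-limited.
\end{itemize}
\end{definition}

\begin{proposition}[Typical Pieces]\label{prop:typical}
For each piece $S$, with probability $1-O(e^{-L/100})$, either $S$ is regular or
$f$ agrees with a constant on all but an $e^{-L}$ fraction of $S$.
\end{proposition}

The main step is the following lemma. It is the only place where we use that the
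adversary does not see $g$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $S$ be scattered. Let $F:S\to[-2,2]$ be a random function such that $g$ is
independent of $(w_0,F)$. Then $F$ is band-limited with probability at least
$1-e^{-L}$.
\end{lemma}

\begin{proof}
Condition on $(w_0,F)$. Let $(Q_a)$ be an orthonormal basis of $\cP_j$, and set
$A_j(\omega)^2=\sum_a|\E_S[FQ_ae^{\ii\omega m}]|^2$. Then
$|\E_S[FQe^{\ii\omega m}]|\le A_j(\omega)\|Q\|_2$ for all $Q\in\cP_j$. Expand
the squares, average over $g$, and apply Cauchy--Schwarz and \eqref{eq:scatter}:
\[
\E_gA_j(\omega)^2
\le4\sum_a\E_{x,x'}\Big[|Q_a(x)Q_a(x')|\,
   e^{-\sigma^2\omega^2\|x-x'\|^2/(2r^2)}\Big]
\le4e^{jL}\big(\tau+e^{-\sigma^2\omega^2/4}\big)^{1/2}.
\]
If $j\le K$ and $|\omega|\ge L^2\sqrt j$, both terms in the last parenthesis are
at most $e^{-20jL^2}$. Hence $\E_gA_j(\omega)\le e^{-4jL^2}$. The integral of
$A_j$ over the range in Definition~\ref{def:reg} thus has expectation at most
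$2e^{-3jL^2}$. Markov's inequality and a union bound over $j$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
Condition (R1) follows from Markov's inequality, since each $\dotp{w^*}{x}$ is
standard Gaussian. Let $b=m(x_S)$. For $x\in S$, the variable $m(x)-b$ is a
centered Gaussian of variance at most $1$. So, with probability at least
$1-\sqrt2e^{-L}$, we have $\E_Se^{(m-b)^2/4}\le e^L$, and therefore
\[ \pr_S[|m-b|\ge s]\le e^{L-s^2/4}\qquad\text{for all }s>0 . \]
If $|b|\ge L$, this shows that $f=\sgn(b)$ on all but an $e^{-L}$ fraction of
$S$. If $|b|<L$, it gives (R2). A piece that is not scattered has $|b|<L$ with
probability at most $Lr_I\le e^{-L/100}$. A scattered piece satisfies (R3) with
probability at least $1-e^{-L}$, by Lemma~\ref{lem:smooth}.
\end{proof}

We also need the labels to be representative on each piece. The proof of the
next lemma is a union bound, given in Appendix~\ref{app}.

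\begin{lemma}[Label Concentration]\label{lem:labels}
With probability at least $1-e^{-L}$, the following holds on every piece $S$.
For all $Q\in\cP_K$, and all sets $A,A'$ of the form $\{P\ge0\}$ or $\{P>0\}$
with $P\in\cP_K$,
\begin{equation}\label{eq:labels}
\big|\E_S[(y-\zeta f)\1_A\1_{A'}Q]\big|\le\tau\|Q\|_2 .
\end{equation}
\end{lemma}

\section{Learning on a Single Piece}\label{sec:piece}

This section contains the core of the argument. Its main result is the
following.

\begin{theorem}[Learning on a Piece]\label{thm:piece}
There is a $\poly(n)$-time algorithm that takes a labeled piece $S$ and returns
a halfspace or a constant function $h_S$. With probability $1-O(e^{-L/100})$, we
have $\E_S[\zeta\1\{h_S\ne f\}]\le e^{-L/6}$.
\end{theorem}

\subsection{Intuition and Roadmap of the Proof}

Constant hypotheses deal with the second alternative of
Proposition~\ref{prop:typical}, so the interesting pieces are the regular ones.
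The signs of the margins need not determine their values. For example, if $S$
lies in two orthogonal subspaces, the two components of $w^*$ can be rescaled
independently. We therefore estimate $m$ only up to a bounded factor, which may
vary from point to point. This is enough to expand $1/(a+\ii u)$ in a convergent
series around $1/(a+\ii m)$, and the expansion transfers smoothness from the
unknown $m$ to our estimate $u$.

\begin{algo}[Learning on a Piece]\label{alg:piece}\leavevmode
\begin{enumerate}
\item Compute approximate level sets of $m$ by linear programming, and fit a
linear function $u$ to them (Section~\ref{ssec:margin}).
\item Use $u$ to estimate the moments of $\zeta$ of degree at most $k$
(Section~\ref{ssec:moments}).
\item Round the estimates and compute weights $\widehat\zeta$ that match them.
Run the perceptron with these weights (Section~\ref{ssec:chow}). Skip this step
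if no such weights exist.
\item Among the perceptron iterates and the two constant functions, return the
hypothesis $h$ that maximizes $\E_S[yh]$.
\end{enumerate}
\end{algo}

In Sections~\ref{ssec:margin} and~\ref{ssec:moments} we assume that $S$ is
regular and that \eqref{eq:labels} holds. The arguments there are deterministic.

\subsection{Estimating the Margin up to a Factor}\label{ssec:margin}

\begin{proposition}\label{prop:margin}
In time $\poly(n)$ we can compute a linear function $u$, with $|u|\le e^{L/2}$
on $S$, that has the following property. There is a set $\mathcal B\subseteq S$
with $\E_S[\zeta\1_{\mathcal B}]\le e^{-\lambda/2}$ such that, outside
$\mathcal B$,
\[
\kappa\le u/m\le1\quad\text{if }|m|\ge\gamma,\qquad\qquad
|u|\le\gamma\quad\text{if }|m|<\gamma .
\]
\end{proposition}

For integers $j\in[2\lambda,J]$, define the scales
\[ t_j=L^{-4}\lambda^2j^{-3/2},\qquad s_j=4L^5t_j . \]
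Thus $s_{2\lambda}=L\sqrt{2\lambda}$, $s_J=\gamma$, $t_J=L^{-61}$, and
$s_j\le2s_{j+1}$. Our reweightings and certified polynomials are
\begin{align*}
\mathcal T&=\{T\in\cP_{\lfloor K/2\rfloor}:\ 0\le T\le1\text{ on }S\},\\
\cK_j&=\{P\in\cP_{2j}:\ 1\le P\le e^{2jL}\text{ on }S,\ \
        \E_S[yPT]\ge-4\text{ for all }T\in\mathcal T\}.
\end{align*}
The set $\cK_j$ is a polytope that contains the constant $1$. After dualizing
the last constraint, we can optimize over it with a linear program of size
$\poly(n)$. The next lemma shows that its members stay small for some distance
past the boundary.

\begin{lemma}[Propagation of Smallness]\label{lem:prop}
Every $P\in\cK_j$ satisfies $\E_S[\zeta P\1\{m\le t_j\}]\le e^\lambda$.
\end{lemma}

\begin{proof}
Write $t=t_j$. We first bound the contribution of $\{m\le-t\}$. Since
$\log n\le21KL^3$, condition (R2) forces $|m|\le B:=L^2\sqrt K$ at every point
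of $S$. Apply Fact~\ref{fact:poly}(b) to the variable $(m+t/2)/(2B)$. This gives
a polynomial $T$ with $0\le T\le1$ on $S$, $T\ge1/2$ where $m\le-t$, and
$T\le e^{-2jL}$ where $m\ge0$. Its degree is $O(jLB/t)=O(L^{278})$, so
$T\in\mathcal T$. By \eqref{eq:labels},
\[
-5\le\E_S[\zeta fPT]\le1-\tfrac12\E_S[\zeta P\1\{m\le-t\}] .
\]
Hence $\E_S[\zeta P\1\{m\le-t\}]\le12$.

To cross the boundary, let $\theta=e^{-L}$ and consider
\[
\varphi(z)=\E_S\big[\zeta Pe^{-(z-m)^2/(2\theta^2)}\big]
=\E_{\omega\sim N(0,\theta^{-2})}
   \big[e^{-\ii\omega z}\,\E_S[\zeta Pe^{\ii\omega m}]\big].
\]
For $z\le-2t$, the previous bound gives
$\varphi(z)\le12+e^{2jL-t^2/(2\theta^2)}\le13$.

Set $\Omega=L^2\sqrt{2j}$, $\ell=2jL$ and $\rho=\ell/(e^2\Omega)$. The
frequencies $|\omega|>\Omega$ contribute at most $1$ to $\varphi(z)$. Here we
use (R3) up to $e^{L^2}$, and the Gaussian tail of $\omega$ beyond that point.
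Apply Fact~\ref{fact:poly}(c) to the remaining frequencies, whose total
variation is at most $e^{2jL}=e^\ell$. We obtain a polynomial $p$ of degree
$\ell$ with $|p-\varphi|\le2$ on $[-\rho,\rho]$. In particular, $|p|\le15$ on
$[-\rho,-2t]$.

We have $t/\rho\le6L^{-3}\lambda^2/j^2\le1/4$. So Fact~\ref{fact:poly}(a) gives,
on $[-2t,2t]$,
\[
|p|\le15\exp\big(2\ell\sqrt{8t/\rho}\big)\le15e^{30\lambda/\sqrt L}
\le15e^{\lambda/2}.
\]
It follows that
\[
\E_S[\zeta P\1\{|m|\le t\}]\le\frac1\theta\int_{-2t}^{2t}\varphi(z)\,dz
\le68\,t\,e^{L+\lambda/2}\le e^\lambda-12 . \qedhere
\]
\end{proof}

Let $P_j\in\cK_j$ be the point given by Lemma~\ref{lem:dom}, and put
$R_j^+=\{P_j\ge e^{2\lambda}\}$. Define $R_j^-$ in the same way after replacing
$y$ by $-y$.

\begin{lemma}[Approximate Level Sets]\label{lem:levels}
For both choices of sign,
\[
\E_S\big[\zeta\1\{x\in R_j^\pm,\ \pm m\le t_j\}\big]\le e^{-\lambda},\qquad
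\pr_S\big[x\notin R_j^\pm,\ \pm m\ge s_j\big]\le2e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
By symmetry we treat $R_j^+$. The first bound is immediate from
Lemma~\ref{lem:prop}. For the second, let $B_j=L\sqrt j$ and
$P^*=1+\mathsf C_j(1+2m/B_j)^2$. Since $|m|\le e^{L/2}$, we have
$1\le P^*\le e^{2jL}$. Also $P^*\le2$ where $-B_j\le m\le0$, so (R2) gives
\[ \E_S[P^*\1\{m<0\}]\le2+e^{2jL-jL^2/32}\le3 . \]
Thus $\E_S[\zeta fP^*T]\ge-3$ for all $T\in\mathcal T$, and \eqref{eq:labels}
shows that $P^*\in\cK_j$. Consequently $\E_S[P^*/P_j]\le2$.

Now $s_j/B_j=(2\lambda/j)^2\le1$. By Fact~\ref{fact:poly}(a), we have
$P^*\ge e^{4\lambda}/4\ge e^{3\lambda}$ wherever $m\ge s_j$. At such a point
outside $R_j^+$, the ratio $P^*/P_j$ is at least $e^\lambda$. Markov's
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
For $\|v\|\le e^{L/100}$, let $u_v=\dotp{v}{x}/r$. Consider the convex function
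\[
\Phi(v)=\E_S(|u_v|-s_{2\lambda})_+
+\sum_{j,\pm}\Big(\E_S\big[\zeta\1_{R_j^\pm}(t_j\mp u_v)_+\big]
+\E_S\big[(1-\1_{R_j^\pm})(\pm u_v-s_j)_+\big]\Big).
\]
Lemma~\ref{lem:levels} and (R2) give $\Phi(w^*)\le e^{L-\lambda}$.

A subgradient of $\Phi$ involves the unknown $\zeta$ only through the vectors
$\E_S[\zeta\1_{R_j^\pm}\1\{\pm u_v<t_j\}x]$. We replace $\zeta$ by $\pm y$ in
each of them. By Lemma~\ref{lem:levels} and \eqref{eq:labels}, this moves the
vector by at most $2e^{-\lambda}+\sqrt d\,\tau$. We can therefore compute
subgradients of $\Phi$ to within $e^{L-\lambda}$, and the computed vectors have
norm at most $e^L$. By Fact~\ref{fact:ogd} and convexity, the average $\bar v$
of $\lceil e^{2\lambda}\rceil$ iterates satisfies
$\Phi(\bar v)\le e^{3L-\lambda}$. Write $\bar u=u_{\bar v}$.

Let $\mathcal B$ consist of the exceptional sets of Lemma~\ref{lem:levels}, the
set $\{|m|>s_{2\lambda}\}$, and the points where one of the following fails:
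\[
|\bar u|\le2s_{2\lambda};\qquad
\pm\bar u\ge t_j/2\ \text{ on }R_j^\pm;\qquad
\pm\bar u\le2s_j\ \text{ off }R_j^\pm .
\]
Each failure contributes at least $\zeta t_J/2$ to the integrand of $\Phi$.
Hence $\E_S[\zeta\1_{\mathcal B}]\le e^{-\lambda/2}$.

Fix $x\notin\mathcal B$. If $m\ge\gamma$, choose $j$ with $s_j\le m\le2s_j$.
Then $x\in R_j^+$, so $\bar u\ge t_j/2\ge m/(16L^5)$. If $\bar u>2\gamma$,
choose $j$ with $2s_j<\bar u\le4s_j$. Again $x\in R_j^+$, so
$m>t_j\ge\bar u/(16L^5)$. The same statements hold with all signs reversed.
Therefore $u=\bar u/(16L^5)$ satisfies $|u|\le\max(\gamma,|m|)$, and
$u/m\ge1/(256L^{10})\ge\kappa$ whenever $|m|\ge\gamma$.
\end{proof}

\subsection{Estimating the Moments of the Noise}\label{ssec:moments}

\begin{proposition}\label{prop:moments}
For every monomial $\phi$ of degree at most $k$, we can estimate
$\E_S[\zeta\phi]$ to within $e^{-q/2}$ in time $\poly(n)$.
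\end{proposition}

Note that $|\phi|\le1$ on $S$. Let $u$ and $\mathcal B$ be as in
Proposition~\ref{prop:margin}. Set $\ell=L^{27}$ and $a_0=\ell^{-2}\ge4\gamma$.
For $a\in[a_0,1]$, define
\[
W_a=\Big(\frac{\ii u}{a+\ii u}\Big)^q,\qquad
H(a)=\E_S[y\,\sgn(u)\,W_a\,\phi].
\]
We have $|W_a|\le1$, and $H(a)$ can be computed from the data.

\begin{claim}\label{clm:obs}
For every $a\in[a_0,1]$, we have $|H(a)-\E_S[\zeta\phi W_a]|\le e^{-q}$.
\end{claim}

\begin{proof}
As a function of $u\in\R$, the expression $\sgn(u)W_a$ is continuous, and its
derivative has modulus at most $qa/(a^2+u^2)$. So it equals a constant of
modulus $1$ plus a mixture of threshold functions of total weight at most
$\pi q$. By \eqref{eq:labels}, replacing $y$ by $\zeta f$ changes $H(a)$ by at
most $(1+\pi q)\tau$. Outside $\mathcal B$, the event $\sgn(u)\ne f$ implies
$|u|\le\gamma$, and hence $|W_a|\le4^{-q}$. Replacing $f\,\sgn(u)$ by $1$
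therefore costs at most $2\cdot4^{-q}+2e^{-\lambda/2}$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extra}
There is a complex polynomial $\pi$ of degree at most $\ell$ such that
$\pi(0)=\E_S[\zeta\phi]$ and $|\E_S[\zeta\phi W_a]-\pi(a)|\le3e^{-q}$ for all
$a\in[a_0,1]$.
\end{lemma}

\begin{proof}
Let $\Delta=m-u$, $N=2q/\kappa$ and $j=3L^{25}\ge qN+k$. Outside $\mathcal B$,
either $|\Delta|\le(1-\kappa)|m|$ or $|\Delta|\le2\gamma\le a/2$. In both cases
$|\Delta|\le(1-\kappa)|a+\ii m|$. Define
\[
Z_a=1-a\sum_{p=0}^{N-1}\frac{(\ii\Delta)^p}{(a+\ii m)^{p+1}}
=\frac{\ii u}{a+\ii u}
 +\frac{a}{a+\ii u}\Big(\frac{\ii\Delta}{a+\ii m}\Big)^N .
\]
Outside $\mathcal B$, the last term has modulus at most
$e^{-\kappa N}=e^{-2q}$, so $|Z_a^q-W_a|\le e^{-q}$. On all of $S$ we have
$|\Delta|\le e^L$, and thus $|Z_a^q|\le e^{2Lj}$. Since $2Lj\le\lambda/4$, we
get
\begin{equation}\label{eq:neumann}
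|\E_S[\zeta\phi W_a]-\E_S[\zeta\phi Z_a^q]|
\le e^{-q}+2e^{2Lj-\lambda/2}\le2e^{-q}.
\end{equation}

Expanding the power writes $Z_a^q-1$ as a sum of at most $(N+1)^q\le e^j$ terms
of the form $c\,a^l\Delta^{p-l}(a+\ii m)^{-p}$. Here $|c|=1$, $1\le l\le q$ and
$l\le p\le qN$. Fix one such term and let $Q=\phi\Delta^{p-l}$. Since $\Delta$
is linear, $Q\in\cP_j$. Moreover $|Q|\le e^{Lj}$, and $Q$ does not depend on
$a$. We have
\[
\E_S\Big[\frac{\zeta Q}{(a+\ii m)^p}\Big]
=\int_0^\infty\frac{\omega^{p-1}}{(p-1)!}\,e^{-a\omega}\,
  \E_S[\zeta Qe^{-\ii\omega m}]\,d\omega .
\]
Let $\Omega=L^2\sqrt j\le j$. The weight in this integral satisfies
\[
\frac{\omega^{p-1}}{(p-1)!}e^{-a\omega}\le(2/a)^{p-1}e^{-a\omega/2}
\le e^{Lj}e^{-a\omega/2}.
\]
By (R3), the range $\Omega\le\omega\le e^{L^2}$ contributes at most
$e^{2Lj-jL^2}\le e^{-3j}$. The range $\omega>e^{L^2}$ also contributes at most
$e^{-3j}$, because of the factor $e^{-a\omega/2}$.

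What remains is the integral of $e^{-a\omega}$ against a measure on
$[0,\Omega]$. This measure does not depend on $a$, and its total variation is at
most $e^{Lj}\Omega^p/p!\le e^{2Lj}$. By Fact~\ref{fact:poly}(c), the integral is
within $e^{2Lj-(\ell-q)}\le e^{-3j}$ of a polynomial in $a$ of degree $\ell-q$,
for all $|a|\le1$.

Multiply this polynomial by $c\,a^l$, sum over all terms, and add
$\E_S[\zeta\phi]$. The result is a polynomial $\pi$ of degree at most $\ell$
that is within $3e^{-2j}\le e^{-q}$ of $\E_S[\zeta\phi Z_a^q]$ on $[a_0,1]$.
Every term has $l\ge1$, so $\pi(0)=\E_S[\zeta\phi]$. Combining this with
\eqref{eq:neumann} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $\widehat\pi$ interpolate $H$ at the $\ell+1$ Chebyshev nodes of $[a_0,1]$,
and output the real part of $\widehat\pi(0)$. By Claim~\ref{clm:obs} and
Lemma~\ref{lem:extra}, we have $|\widehat\pi-\pi|\le4e^{-q}$ at the nodes. The
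Lebesgue constant of these nodes is $O(\log\ell)$, so
$|\widehat\pi-\pi|=O(e^{-q}\log\ell)$ on $[a_0,1]$. Since $a_0=\ell^{-2}$,
Fact~\ref{fact:poly}(a) extends this bound to $a=0$ at the cost of a factor
$e^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:piece}}\label{ssec:chow}

We now turn the moments into weights. We will apply Lemma~\ref{lem:smooth} to
these weights, so they must be independent of $g$. Rounding achieves this.

Let $\beta=e^{-4kL}$, and shift the grid $\beta\mathbb Z$ by a uniformly random
amount in $[0,\beta]$. For each monomial $\phi$ of degree at most $k$, let
$M_\phi$ be the \emph{true} moment $\E_S[\zeta\phi]$, rounded down to the grid.
The polytope
\[
\mathcal Z=\{z:S\to[\beta,2]\ :\ |\E_S[z\phi]-M_\phi|\le2\beta
\text{ for all such }\phi\}
\]
contains $\zeta+\beta$. Let $\widehat\zeta\in\mathcal Z$ be the point given by
Lemma~\ref{lem:dom}, and let $F=\widehat\zeta-\zeta$. Then
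\begin{equation}\label{eq:surrogate}
\E_S[\zeta/\widehat\zeta\,]\le2,\qquad
|\E_S[F\phi]|\le3\beta\quad\text{for all monomials of degree at most }k .
\end{equation}
The function $F$ is determined by $\zeta$, the unlabeled points and the shift.
So if $S$ is scattered, $F$ is band-limited with probability at least
$1-e^{-L}$.

The algorithm rounds the estimates of Proposition~\ref{prop:moments} in place of
the true moments. The probability that some true moment lies within $e^{-q/2}$
of the grid is at most $2e^{kL-q/2}/\beta\le e^{-L}$. Outside this event, if $S$
is regular and \eqref{eq:labels} holds, the algorithm obtains exactly the
numbers $M_\phi$. It then computes exactly $\widehat\zeta$.

\begin{claim}\label{clm:chow}
If $S$ is regular and $F$ is band-limited, then $|\E_S[Ffx_i]|\le e^{-3L}$ for
every coordinate $i$.
\end{claim}

\begin{proof}
Let $\theta=e^{-8L}$. We have
$|f-\frac2\pi\arctan(m/\theta)|\le\sqrt{\theta/|m|}$. By (R1), replacing $f$ by
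$\frac2\pi\arctan(m/\theta)$ costs at most $e^{-3.9L}$. Next,
\[
\E_S[Fx_i\arctan(m/\theta)]
=\int_0^\infty e^{-\theta\omega}\,
  \E_S\Big[Fx_i\frac{\sin\omega m}{\omega}\Big]\,d\omega .
\]
The range $\omega\ge L^2$ contributes $O(e^{-L^2})$. This follows from
band-limitedness with $j=1$ and the decay of $e^{-\theta\omega}$.

For $\omega\le L^2$, replace $\sin(\omega m)/\omega$ by its Taylor polynomial of
degree $k-1$ in $m$. Condition (R2) gives $(\E_S|m|^k)^{1/k}=O(\sqrt k)$, so the
average remainder is at most $(O(L^2/\sqrt k))^k\le e^{-k}$. The Taylor
polynomial times $x_i$ has degree at most $k$ in $x$, and the absolute values of
its coefficients sum to at most $k(L^2\|w^*\|_1/r+1)^k\le e^{kL}$. By
\eqref{eq:surrogate}, its correlation with $F$ is at most $3\beta e^{kL}$. Hence
this range contributes $O(L^2e^{-k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piece}]
Assume the conclusions of Proposition~\ref{prop:typical} and
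Lemma~\ref{lem:labels}. If $S$ is scattered, assume also that $F$ is
band-limited and that no true moment is within $e^{-q/2}$ of the grid. All of
this holds with probability $1-O(e^{-L/100})$.

We claim that some candidate $h$ in the last step of Algorithm~\ref{alg:piece}
has $\E_S[\zeta\1\{h\ne f\}]\le e^{-L/5}$. If $S$ is not regular, a constant
function does. Otherwise, the algorithm applies Lemma~\ref{lem:perc} with
$z=\widehat\zeta$ and
\[ G(v)=\tfrac12\big(\E_S[yx]-\E_S[\widehat\zeta h_vx]\big). \]
Since $f-h_v=2f\1\{h_v\ne f\}$, Claim~\ref{clm:chow} and \eqref{eq:labels} allow
us to take $\xi=\sqrt d\,(e^{-3L}+\tau)$. So some iterate satisfies
$\E_S[\widehat\zeta\,|\dotp{w^*}{x}|\,\1\{h_v\ne f\}]\le e^{-2L}$. With
$\theta=e^{-L/2}$, conditions (R1) and \eqref{eq:surrogate} now give
\begin{align*}
\E_S[\zeta\1\{h_v\ne f\}]
&\le\pr_S[|\dotp{w^*}{x}|\le\theta]+\E_S[\zeta\1\{\widehat\zeta\le\theta\}]
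    +\theta^{-2}e^{-2L}\\
&\le\sqrt\theta\,e^{L/100}+2\theta+e^{-L}\le e^{-L/5}.
\end{align*}
This proves the claim.

By \eqref{eq:labels}, every candidate $h$ has $\E_S[yh]$ within $2\tau$ of
$\E_S[\zeta]-2\E_S[\zeta\1\{h\ne f\}]$. The selected hypothesis therefore meets
the bound of the theorem. Finally, all linear programs have size $\poly(n)$, and
all iteration counts are $e^{O(JL)}\le n$.
\end{proof}

\section{Learning a Near-Optimal Halfspace}\label{sec:main}

It remains to merge the hypotheses of the pieces into a single halfspace.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:decomp}, and then run Algorithm~\ref{alg:piece} on each
piece. Let $h:X\to\{\pm1\}$ equal $h_S$ on each piece $S$, and equal $1$ on the
leftover points. By Theorem~\ref{thm:piece} and linearity of expectation,
$\E_X[\zeta\1\{h\ne f\}]$ has expectation $O(e^{-L/100})$. So with probability
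$1-O(e^{-L/200})$, this quantity is at most $e^{-L/200}$ and \eqref{eq:labels}
holds.

On this event, $G(v)=\E_X[y\1\{h_v\ne h\}x]$ is within $\xi=2e^{-L/200}$ of
$\E_X[\zeta f\1\{h_v\ne f\}x]$, for every $v$. Indeed, replacing $y$ by
$\zeta f$ costs at most $2\sqrt d\,\tau$ on the pieces and $2e^{-L}$ on the
leftover points. Replacing $h$ by $f$ then costs at most $e^{-L/200}$. We apply
Lemma~\ref{lem:perc} to $X$ with $z=\zeta$, and output the iterate $\widehat w$
of least empirical error.

By Markov's inequality, with probability at least $1-\eps/2$ we have both
$\|w^*\|^2\le4d/\eps$ and $\pr_X[|\dotp{w^*}{x}|\le\eps^2/16]\le\eps/4$. Some
iterate $v$ then satisfies
\[
\E_X[\zeta\1\{h_v\ne f\}]\le\eps/4+O(\xi\sqrt d\,\eps^{-5/2})\le\eps/3 .
\]
By \eqref{eq:labels}, the empirical error of $h_v$ exceeds that of $f$ by at
most $\eps/2$. The same then holds for $h_{\widehat w}$. Given $w^*$ and $\eta$,
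the examples are i.i.d., and $n\gg d/\eps^3$. So the VC inequality for
halfspaces gives $\err(h_{\widehat w})\le\opt+\eps$, except with probability
$\eps/4$. The total failure probability is at most $\eps$, and
$\log n=O(L^{283})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tsy}]
Let $t=(\eps/(2A))^{1/\alpha}$. For every hypothesis $h$,
\[
\pr[h\ne f]\le\pr[\zeta\le2t]+\frac{\E[\zeta\1\{h\ne f\}]}{2t}
\le\frac\eps2+\frac{\err(h)-\opt}{2t}.
\]
Apply Theorem~\ref{thm:main} with accuracy $\eps t$.
\end{proof}

\section{Statistical Query Lower Bound}\label{sec:lb}

An SQ algorithm submits functions $\psi(x,y)\in[-1,1]$ and receives their
expectations up to an additive tolerance. In our hard instance, the labels are
pure noise near the boundary of $w_0$, which hides the perturbation $g$. Their
low-degree moments are the same as if $y$ were independent of $x$. The notation
of this section is independent of the earlier parameters.

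\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $k=\lfloor c\log d/\log\log d\rfloor$ and $M=C\sqrt{k\log k}$. Here $C$ is a
large constant, $c$ is small in terms of $C$, and $d$ is large. The examples are
$x=(z,M\sqrt d)$ with $z\sim N(0,I_d)$. Write $w_0=(\rho v,b_0)$, where
$\rho>0$ and $v$ is a unit vector. Put $t=\dotp{v}{z}$ and
$b=M\sqrt d\,b_0/\rho$, so that $\dotp{w_0}{x}=\rho(t+b)$. With probability at
least $1/3$ we have $\rho\ge0.9\sqrt d$ and $b\in[M/4,4M]$. We condition on such
values of $(\rho,b_0)$, which leaves $v$ uniform.

\emph{The noise function.} Let
$\chi(t)=\frac12\1\{|t+b|<1\}+\1\{t+b\le-1\}$. Let $\Lambda_i$ be the Legendre
polynomials, and set
$p=\sum_{i\le k}\frac{2i+1}{2}\E[\chi(t)\Lambda_i(t)]\Lambda_i$. Then
$\int_{-1}^1pR=\E[\chi(t)R(t)]$ for every polynomial $R$ of degree at most $k$.
We have $|\Lambda_i(t)|\le(2|t|)^i$ for $|t|\ge1$, so Cauchy--Schwarz gives
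\[ |p|\le(k+1)^2(8k)^{k/2}e^{-(b-1)^2/4}\le1/10\qquad\text{on }[-1,1]. \]
Let $\varphi$ be the standard Gaussian density, and define
\[ \mu(t)=\tfrac12-\chi(t)+\1\{|t|\le1\}\,p(t)/\varphi(t). \]
Then $\mu\in[-\frac12,1]$, the function $\mu$ vanishes where $|t+b|<1$, and
$\mu(t)(t+b)\ge0$ everywhere. Moreover, $\mu-\frac12$ is orthogonal to all
polynomials of degree at most $k$. The adversary chooses $\zeta=|\mu(t)|$.

Write $g=(g',g'')$ with $g'\in\R^d$. With probability at least $0.99$, we have
$\|g'\|\le2\sqrt d$ and $|g''|\le3$. In that case $\zeta f\ne\mu(t)$ requires
$|\dotp{g'}{z}|\ge\sqrt d/(2\sigma)$. This has probability at most
$2e^{-1/(32\sigma^2)}\le d^{-k}$ over $z$.

\emph{Queries.} Let $F_v(z)=\mu(\dotp{v}{z})-\frac12$. The Hermite expansion of
$\mu$ gives $|\E[F_vF_{v'}]|\le|\dotp{v}{v'}|^k$. Bound the operator norm of
$\E_v[F_v\otimes F_v]$ by its Hilbert--Schmidt norm. For any function
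$|\psi_1|\le1$, this yields
\[
\E_v\big(\E_z[\psi_1F_v]\big)^2
\le\big(\E_{v,v'}\dotp{v}{v'}^{2k}\big)^{1/2}\le(2k/d)^{k/2}\le d^{-k/3}.
\]
Consider an algorithm that makes at most $d^{k/10}$ queries of tolerance
$3d^{-k/10}$. Answer each query $\psi_0(x)+y\psi_1(x)$ with
$\E\psi_0+\frac12\E\psi_1$. Under these answers, the queries and the output $h$
are independent of $v$. By Chebyshev's inequality and a union bound, with
probability $1-o(1)$ each $\psi_1$, and also $h$, has correlation at most
$d^{-k/10}$ with $F_v$ in absolute value.

So with overall probability at least $1/4$, all answers are valid and
$\E[yh]\le\frac12+3d^{-k/10}$. On the other hand,
\[
\E[yf]=\E|\mu(t)|=\tfrac12+\pr[t\le-b-1]\ge\tfrac12+e^{-O(M^2)}
\ge\tfrac12+d^{-1/2}.
\]
Hence $\err(h)-\opt=\frac12(\E[yf]-\E[yh])>1/d$ with probability at least $1/4$.
\end{proof}

\appendix
\section{Omitted Proofs from Sections~\ref{sec:prelims} and~\ref{sec:decomp}}
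\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $R=b/a$ and $\theta=1/(2R^2)$. Start from any $P\in\cK$. While some
$P'\in\cK$ has $\E_S[P'/P]>2$, replace $P$ by $(1-\theta)P+\theta P'$. The
function $z=P'/P-1$ satisfies $|z|\le R$ and $\E_Sz>1$. So each step increases
$\E_S\log P$ by
\[ \E_S\log(1+\theta z)\ge\theta-\theta^2R^2=\theta/2 . \]
There are therefore at most $4R^2\log R$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perc}]
Apply Fact~\ref{fact:ogd} on the unit ball with $g_t=-G(v_t)$, which has norm at
most $3$. Let $\bar w=w^*/\|w^*\|$. Some iterate $v$ has
$\dotp{G(v)}{\bar w-v}\le9\xi$. Hence
$\E_S[zf\1\{h_v\ne f\}\dotp{\bar w-v}{x}]\le11\xi$. To conclude, note that
$f\dotp{\bar w}{x}=|\dotp{\bar w}{x}|$, and that $f\dotp{v}{x}\le0$ wherever
$h_v\ne f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Condition on $w^*$ and $\zeta$. The variables $y-\zeta f$ are then independent
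and centered, and each ranges over an interval of length $2$. Fix a piece and
let $N=\dim\cP_K\le e^{KL}$. On a finite set, strict and non-strict inequalities
define the same family of subsets. This family has VC dimension at most $N$, so
it has at most $(n+1)^N$ members.

Fix $A$, $A'$ and an element $Q_a$ of an orthonormal basis of $\cP_K$. By
Hoeffding's inequality, $|\E_S[(y-\zeta f)\1_A\1_{A'}Q_a]|$ exceeds
$\tau/\sqrt N$ with probability at most
$2\exp(-|S|\tau^2/(2N))\le2\exp(-1/(2N\tau))$. Since $1/\tau=e^{20KL^2}$, a
union bound over all pieces, pairs of sets and basis elements leaves failure
probability below $e^{-L}$. Cauchy--Schwarz extends the bound from the basis to
every $Q\in\cP_K$.
\end{proof}

\end{document}
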